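# How Much Can Smoothing Narrow a Confidence Band? Second-Order Rates for Repeated Measurements With Rough Gaussian Errors

Claude

*Autonomous unpublished manuscript*

When $m$ experimental units are measured on a fine common grid, the usual smoothers of the mean curve behave to first order like the average of the complete curves. We ask how much any estimator can improve on that average when the criterion is the maximum error or the width of a constant-width simultaneous confidence band. The errors are assumed to be stationary and Gaussian, with spectral density of order $(1+|\omega|)^{-2H-1}$, $0<H<1$, and the grid spacing is $O(1/m)$.

Over an $L^p$ Sobolev ball of integer order $\beta\ge2$, with $1\le p<\infty$, the largest possible relative improvement is shown to have exact order $m^{-H/(2\beta-2H)}$. For Ornstein–Uhlenbeck errors and $\beta=2$ this is $m^{-1/6}$, the square root of the known improvement that kernel smoothing makes in mean squared error at a point. The constant is not determined.

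We also construct a data-based band. For all large $m$ it has at least its nominal coverage at the design points, whatever the mean function. It narrows by the optimal order without knowledge of the ball, provided that $\beta$ is at most the order of the kernel and one tuning constant is small enough for the covariance at hand. If the covariance is unknown, letting that constant decrease slowly costs a power of $\log\log m$.

KEY WORDS: Nonparametric regression; Correlated data; Simultaneous inference; Second-order efficiency; Maxima of Gaussian processes.

## 1. INTRODUCTION

Let $f$ be the mean response curve of a population, defined on $[0,1]$. Repeated measurements on a sample of $m$ units are commonly described by

$$y_i(x_j)=f(x_j)+\varepsilon_i(x_j),\qquad i=1,\ldots,m,\quad j=1,\ldots,n, \tag{1.1}$$

where the error curves $\varepsilon_i$ are independent, with variance $\sigma^2$ and correlation function $\rho$. Hart and Wehrly (1986) found that a kernel estimator in this model has the same leading mean squared error, $\sigma^2/m$, as a sample mean. The value of smoothing therefore lies in the second term. When $\rho$ has a corner at 0, they obtained a relative gain of order $m^{-1/3}$ at a fixed point. Hart and Wehrly (1993) later studied the choice of bandwidth by cross-validation.

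Much subsequent work concerns inference for the whole curve. Degras (2011) and Cao, Yang, and Todem (2012) built simultaneous bands by showing that a smoother has the same limiting law as the average of the complete curves. Cai and Yuan (2011) and Berger, Hermann, and Holzmann (2023) found minimax rates for integrated and maximum error, respectively. For dense designs these rates are parametric. Recent constructions of bands include those of Liebl and Reimherr (2023) and Kassi and Patilea (2025). These results do not determine how far below the complete-curve benchmark it is possible to go. Second-order minimax theory exists for quadratic loss in other models (Golubev and Levit 1996; Dalalyan, Golubev, and Tsybakov 2006), but we know of none for the maximum error in (1.1).

We find the order of the best possible gain for stationary Gaussian errors with nondifferentiable paths and a dense design. The upper limit on the gain applies to all estimators, including those that know the covariance and see the complete curves. We also show that the gain can be used to narrow a band whose validity at the design points requires no smoothness of $f$.

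The mechanism differs from the one at a fixed point. For errors of roughness index $H$, smoothing with bandwidth $h$ removes fluctuations of size $h^H$. At a fixed point they have mean 0, and removing them lowers the variance by order $h^{2H}$. Near the maximum of the error curve they point upward, so removing them lowers the maximum by order $h^H$. To prove this without losing logarithmic factors, we establish a sharp bound on how far a near-maximizer of the error curve can lie from the maximizer.

Section 2 gives the assumptions, and Section 3 defines the estimator and band. The theorems are in Section 4, together with a result on the best bandwidth for an ordinary kernel estimator. Section 5 describes what remains open. All proofs are in the Appendix.

## 2. THE MODEL AND THE CRITERIA

In (1.1), let the $\varepsilon_i$ be independent copies of a continuous, centered, stationary Gaussian process $Z$ on the line. Write $\sigma^2\rho(t)=\int e^{i\omega t}s(\omega)\,d\omega$, and assume that for some $0<H<1$ and $c_1,c_2>0$,

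$$c_1(1+|\omega|)^{-2H-1}\le s(\omega)\le c_2(1+|\omega|)^{-2H-1}. \tag{2.1}$$

The Ornstein–Uhlenbeck correlation satisfies (2.1) with $H=\frac12$. The Matérn correlation of index $H$ is another example. The design is nonrandom, with

$$0=x_1<\cdots<x_n=1,\qquad \max_j(x_{j+1}-x_j)\le C_0/m. \tag{2.2}$$

The spacing bound corresponds to the condition $m/n=O(1)$ of Hart and Wehrly (1986).

Let $\|g\|$ denote the supremum of $|g|$ on $[0,1]$, and let $g^I$ be the piecewise linear interpolant of $g$ at the design points. Put $F(u)=P(\|Z\|\le u)$, and define $u_\alpha$ by $F(u_\alpha)=1-\alpha$, where $0<\alpha<1$. The average of the complete curves has expected maximum error $E\|Z\|/\sqrt m$. The exact band centered at that average has half-width $u_\alpha/\sqrt m$.

For an integer $\beta\ge2$, $1\le p\le\infty$, and $L>0$, let $\mathcal F$ be the Sobolev ball of functions on $[0,1]$ with $\sum_{k=0}^{\beta}\|f^{(k)}\|_p\le L$. The minimax risk and the shortest valid half-width are

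$$R_m=\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|,$$

$$w_m=\inf\Big\{w:\ \inf_{f\in\mathcal F}P(\|\tilde f-f\|\le w)\ge1-\alpha\ \text{ for some estimator }\tilde f\Big\}.$$

Our results are expressed in terms of

$$e_m=m^{-H/(2\beta-2H)}.$$

Since $\beta-H>1$, the quantity $m^{-H/2}$ is smaller than $e_m$ by a power of $m$. We write $a\asymp b$ when $a/b$ stays between two positive constants.

## 3. A DATA-BASED ESTIMATOR AND BAND

Let $\bar y(x_j)$ be the sample means. Define

$$Y=\sqrt m\,\bar y^I,\qquad Y_i=(y_{2i-1}-y_{2i})^I/\sqrt2,\quad i=1,\ldots,\lfloor m/2\rfloor .$$

The $Y_i$ are interpolants of independent copies $Z_i$ of $Z$. They supply our estimates of the noise level.

Choose a bounded symmetric density $K$ on $[-1,1]$, an integer $\beta_0\ge2$, and a tuning constant $0<\gamma<1$. Let $Q$ vanish outside $[-1,1]$ and be, on that interval, the polynomial of degree less than $\beta_0$ with

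$$\int Q=\int vQ=0,\qquad \int v^kQ(v)\,dv=-\gamma^{k-2}\int v^kK(v)\,dv\quad(2\le k<\beta_0).$$

Then $Q$ is bounded uniformly in $\gamma$, and

$$G(v)=K(v)+\gamma^3Q(\gamma v)$$

is a kernel of order $\beta_0$. For $\beta_0=2$ it is simply $K$. As usual, $G_h(v)=h^{-1}G(v/h)$, and likewise for $K_h$.

For a bandwidth $h$, the *cells* are the intervals $[kh,(k+1)h]$ contained in $[h/\gamma,1-h/\gamma]$. Let $D_hg=g-G_h*g$ on the cells and $D_hg=0$ elsewhere. We measure the size of this residual by

$$S_h(g)=h\sum_{\text{cells }J}\ \sup_J|D_hg|.$$

Let $\hat a_h$ be the average of the $S_h(Y_i)$.

The candidate bandwidths are the powers of $\frac12$ between $m^{-1/2}$ and $(\log m)^{-10}$. The smallest is denoted by $h_0$. Define weights

$$\lambda_h=\Big[1+\big(e^{-\gamma}S_h(Y)/\hat a_h\big)^{(\log m)^3}\Big]^{-1},\qquad \pi_h=\lambda_h\prod_{h'>h}(1-\lambda_{h'}), \tag{3.1}$$

with $\lambda_h=0$ if $\hat a_h=0$. The $\pi_h$ sum to at most 1. They form a smooth version of the discrepancy principle, favoring the largest bandwidth whose residual is hardly larger than noise alone would produce.

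With $\psi(v;a)=\max\{-a,\min(v,a)\}$, the estimator is

$$\hat f=m^{-1/2}\Big[Y-\sum_h\pi_h\,\psi(D_hY;\hat a_h)\Big]. \tag{3.2}$$

Thus each kernel estimate is allowed to move at most $\hat a_h/\sqrt m$ from the sample means. This is the limited translation idea of Efron and Morris (1971).

Finally, let $\hat q$ be the empirical $1-\alpha$ quantile of the $\|Y_i\|$. The band is $\hat f\pm\hat w$, where

$$\hat w=m^{-1/2}\Big[\hat q-\gamma\sum_h\pi_h\hat a_h+\hat a_{h_0}\Big]. \tag{3.3}$$

The middle term is the reduction earned by smoothing. The last is a small allowance for discretization and for estimating the quantile.

## 4. ASYMPTOTIC MAXIMUM ERROR AND COVERAGE

The model of Section 2, including (2.1) and (2.2), is assumed throughout.

*Theorem 1.* Let $\beta\ge2$ be an integer and $1\le p<\infty$. As $m\to\infty$,

$$E\|Z\|-\sqrt m\,R_m\asymp e_m\qquad\text{and}\qquad u_\alpha-\sqrt m\,w_m\asymp e_m .$$

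The next two theorems give stronger forms of the two halves of this statement.

*Theorem 2.* Under the conditions of Theorem 1 there is a constant $C$ such that, for all large $m$, every estimator $\tilde f$, and every $u>0$,

$$\inf_{f\in\mathcal F}P(\sqrt m\|\tilde f-f\|\le u)\le F(u)+Ce_m,$$

$$\sup_{f\in\mathcal F}\sqrt m\,E\|\tilde f-f\|\ge E\|Z\|-Ce_m .$$

The estimator may use the covariance and the complete curves. For $p=\infty$ the same inequalities hold with $e_m$ replaced by $(m^{-1}\log m)^{H/(2\beta-2H)}$.

*Theorem 3.* There are positive constants $\gamma_0$, $m_0$, and $C$, depending only on $s$, $\alpha$, $K$, $\beta_0$, and $C_0$, for which the following statements hold whenever $m\ge m_0$ and $1/\log m\le\gamma\le\gamma_0$.

(a) For every $f$ with $\|f-f^I\|\le m^{-1}\log m$,

$$P(\|\hat f-f\|\le\hat w)\ge1-\alpha,\qquad \sqrt m\,E\|\hat f-f\|\le E\|Z\|+Cm^{-H/2}.$$

In particular, applying this to $f^I$, the band covers an arbitrary $f$ at all design points simultaneously with probability at least $1-\alpha$.

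(b) Let $2\le\beta\le\beta_0$, $1\le p\le\infty$, and $L>0$. There are $c>0$ and $m_1$, not depending on $\gamma$, such that for $m\ge m_1$ every $f\in\mathcal F$ satisfies the condition in (a), and

$$P\big(\sqrt m\,\hat w\le u_\alpha-c\gamma^4e_m\big)\ge1-C/m,\qquad \sqrt m\,E\|\hat f-f\|\le E\|Z\|-c\gamma^3e_m .$$

Our last result concerns the ordinary kernel estimator $\tilde f_h=K_h*\bar y^I$ at a fixed $f$. To exclude boundary bias, we take the supremum over a nondegenerate closed interval $T\subset(0,1)$ and denote it by $\|\cdot\|_T$.

*Theorem 4.* Let $f$ have four continuous derivatives, with $f''$ not identically 0 on $T$. Fix $u>0$ and put

$$\Gamma_m(h)=P(\sqrt m\|\tilde f_h-f\|_T\le u)-P(\|Z\|_T\le u).$$

There are positive $c$, $C$, and $c_0$ such that, for large $m$ and $m^{-1/2}\le h\le c_0m^{-1/4}$,

$$ch^H-Cmh^4\le\Gamma_m(h)\le Ch^H-cmh^4 .$$

Consequently, any bandwidth that maximizes coverage over this range is of order $m^{-1/(4-H)}$.

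*Remarks.*

1. The complete-curve average needs of order $me_m$ additional units to match the best band. For Ornstein–Uhlenbeck errors and $\beta=2$ this is $m^{5/6}$ units. The pointwise gain of Hart and Wehrly (1986) corresponds to $m^{2/3}$ units.

2. Theorem 2 also limits bands of random or varying width. Suppose that a band has coverage $1-\alpha$ on $\mathcal F$ and that its largest half-width is at most $u/\sqrt m$ with probability $1-O(1/m)$, uniformly on $\mathcal F$. Applying the theorem to its center gives $u\ge u_\alpha-Ce_m$ when $p<\infty$. Thus (3.3), with fixed $\gamma\le\gamma_0$, narrows by the optimal order on all such balls with $\beta\le\beta_0$ at once.

3. The covariance enters the procedure only through the requirement $\gamma\le\gamma_0$. The choice $\gamma=1/\log\log m$ eventually meets it for every covariance satisfying (2.1), whatever the value of $H$. The guaranteed narrowing is then reduced by the factor $(\log\log m)^{-4}$.

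4. With independent errors, intervals and bands that are valid over a large class generally cannot adapt their widths to a smoother subclass (Low 1997; Genovese and Wasserman 2008). Adaptation is possible here because a feature of $f$ missed by (3.1) causes only a limited translation. That translation matters only if the feature lies near an extreme of the error curve. The effect resembles the recentering of confidence spheres studied by Hwang and Casella (1982).

5. For $H=\frac12$, the bandwidth in Theorem 4 has order $m^{-2/7}$, which exceeds the pointwise optimum $m^{-1/3}$. Simultaneous coverage therefore calls for more smoothing than mean squared error does. The resulting gain, $m^{-1/7}$, is consistent with Theorem 1 because $f$ is fixed and has four derivatives.

6. Lemma 3(b) in the Appendix shows that the maximum of $Z$ on a grid of mesh $r$ falls short of its continuous maximum by $O(r^H)$ in mean. Asmussen, Glynn, and Pitman (1995) obtained the exact asymptotics for Brownian motion. The general Gaussian bounds of Borovkov, Mishura, Novikov, and Zhitlukhin (2017) contain an additional logarithmic factor.

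## 5. DISCUSSION

Theorem 1 identifies an order and not a constant. The constant $\gamma_0$ and the sample size $m_0$ are also not explicit, and we have not studied the procedure numerically. For practical use it would be natural to replace the middle term of (3.3) by a reduction calibrated on the $Y_i$. That modification is not covered by our proofs.

For $p=\infty$, a logarithmic gap remains between Theorems 2 and 3. Non-Gaussian errors would require a normal approximation to the maximum that is accurate to $o(e_m)$. Differentiable error curves need a separate analysis, since the argument here depends on the sharpness of the peak of a rough path.

## APPENDIX: PROOFS OF THEOREMS 1–4

The letters $c$ and $C$ denote positive constants that may change from line to line. We use Dudley's entropy bound, the Cameron–Martin formula, and the following two facts (see Bogachev 1998).

- *Gaussian concentration.* The supremum of a bounded Gaussian process with variances at most $v^2$ differs from its mean by more than $xv$ with probability at most $2e^{-x^2/2}$.
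- *Anderson's inequality.* If $X$ is centered Gaussian, then $P(\|X+tg\|\le u)$ is even in $t$ and nonincreasing in $|t|$.

By (2.1), $E[Z(t)-Z(0)]^2\asymp|t|^{2H}$ for $|t|\le1$. The Cameron–Martin norm of $Z$ is equivalent to $|g|_{H+1/2}$, where $|g|_q^2=\int(1+|\omega|)^{2q}|\hat g(\omega)|^2d\omega$ and $\hat g$ is the Fourier transform.

Write $M(g)=\sup_{[0,1]}g$ and $\ell(x)=\log(e+x)$. Since all increments of $Z$ have positive variance, $Z$ has almost surely a unique maximizer $\tau$ on $[0,1]$ (Kim and Pollard 1990, lemma 2.6). Define

$$N(\delta)=\sup\{|t-\tau|:\ t\in[0,1],\ Z(t)\ge M(Z)-\delta\}.$$

Call a process $V$ *$h$-small* if the variables $h^{-H}\sup_{[kh,(k+1)h]}|V|$ exceed $x$ with probability at most $Ce^{-cx^2}$, uniformly in $k$ and $h$. By Dudley's bound and concentration, this holds for a centered Gaussian process with variance at most $Ch^{2H}$ and increment variances at most $C|t-t'|^{2H}$.

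### A.1 The Error Curve Near Its Maximum

*Lemma 1.* Let $Z=U+V$, with $U$ and $V$ continuous. Let $\bar V\ge|V|$ be $h$-small, with $(V,\bar V)$ independent of $U$. Suppose that, for some $x\ge1$,

$$P(N(\delta)>r)\le x\delta r^{-H}\qquad(\delta>0,\ r\ge2h). \tag{A.1}$$

Then, for all $r\ge0$,

$$E\sup_{|t-\tau|\le r}\bar V(t)\le Ch^H[\ell(x)+\ell(r/h)].$$

*Proof.* Let $\tau'$ be the leftmost maximizer of $U$ on $[0,1]$, and put

$$W=\sup_t\frac{\bar V(t)}{h^H\ell(|t-\tau'|/h)},\qquad d=|\tau-\tau'|/h .$$

Since $\tau'$ is independent of $\bar V$, a union bound gives $EW^2\le C$. Also,

$$M(Z)-Z(\tau')\le V(\tau)-V(\tau')\le2Wh^H\ell(d).$$

For $k\ge1$, the conditions $2^k<d\le2^{k+1}$ and $W\le2^{kH/2}$ therefore imply $N(Ck2^{kH/2}h^H)>2^kh$. By (A.1) and Markov's inequality,

$$P(2^k<d\le2^{k+1})\le Cxk2^{-kH/2}.$$

Using this bound for $k$ larger than a suitable multiple of $\ell(x)$ gives $E\ell(d)^2\le C\ell(x)^2$. The supremum in the lemma is at most $Wh^H[\ell(d)+\ell(r/h)]$, and the Cauchy–Schwarz inequality completes the proof.

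*Lemma 2.* For all $\delta,r>0$, $P(N(\delta)>r)\le C\delta r^{-H}$.

*Proof.* We first extract independent bumps from $Z$. Let $\phi$ be smooth, with $0\le\phi\le1$, equal to 1 on $[0,1]$ and to 0 outside $[-1,2]$. Put $\phi_{jk}(t)=\phi(2^jt-k)$ for $0\le k<2^j$.

For a coefficient vector $b_j$, let $g_j=2^{-jH}\sum_kb_{jk}\phi_{jk}$. Then $|g_j|_q\le C2^{j(q-H-1/2)}|b_j|$ for $0\le q\le2$, directly for integer $q$ and by interpolation otherwise. For $i\le j$, the inner product of $g_i$ and $g_j$ in the norm $|\cdot|_{H+1/2}$ is thus bounded in absolute value by

$$|g_i|_{H+1}|g_j|_H\le C2^{-(j-i)/2}|b_i||b_j|.$$

Hence $|\sum_jg_j|_{H+1/2}^2\le C\sum_j|b_j|^2$.

Fix an integer $j_0$ and let the $\xi_{jk}$ be independent standard normal variables. By duality, the last inequality shows that for some $0<\kappa\le1$, not depending on $j_0$, the covariance of

$$Z^*=\kappa\sum_{j\le j_0}2^{-jH}\sum_k\xi_{jk}\phi_{jk}$$

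is dominated by that of $Z$ as a quadratic form. We may therefore represent $Z$ as $Z^*$ plus an independent continuous Gaussian process.

The next step uses a conditioning device familiar from anti-concentration bounds for Gaussian maxima (Chernozhukov, Chetverikov, and Kato 2015). Let $I_{jk}=[k2^{-j},(k+1)2^{-j}]$ and $O_{jk}=\{t\in[0,1]:\phi_{jk}(t)=0\}$. If $N(\delta)>2^{1-j}$, then for some $k$ the set $O_{jk}$ is nonempty and

$$\max_{I_{jk}}Z=M(Z),\qquad \max_{I_{jk}}Z-\max_{O_{jk}}Z\le\delta . \tag{A.2}$$

Condition on everything except $\xi_{jk}$. Since $\phi_{jk}$ takes its largest value throughout $I_{jk}$, the first event in (A.2) has the form $\{\xi_{jk}\ge z\}$, with $-\infty<z\le\infty$. The difference in the second event is linear in $\xi_{jk}$ with slope $\kappa2^{-jH}$, and it is nonnegative at $z$ when $z$ is finite. So (A.2) confines $\xi_{jk}$ to $[z,z+\delta2^{jH}/\kappa]$.

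The normal density on that interval is at most its value at $\max(z,0)$, which equals $E[(\xi_{jk})_+;\xi_{jk}\ge z]$. Removing the conditioning and summing over $k$ gives

$$P(N(\delta)>2^{1-j})\le\kappa^{-1}\delta2^{jH}\nu_j,\qquad \nu_j=E\sum_k|\xi_{jk}|1\{\tau\in I_{jk}\}.$$

Let $\nu=\max(1,\nu_0,\ldots,\nu_{j_0})$, which is finite. We have proved (A.1) with $x=C\nu$ for $r\ge2^{1-j_0}$.

Now apply Lemma 1 with $h=2^{-j}$, with $V$ the $j$th level of $Z^*$, and with $\bar V=2^{-jH}\sum_k|\xi_{jk}|\phi_{jk}$. It gives

$$\nu_j\le2^{jH}E\bar V(\tau)\le C\ell(\nu).$$

Hence $\nu\le C\ell(\nu)$, which bounds $\nu$ independently of $j_0$. Letting $j_0\to\infty$ proves the lemma.

*Lemma 3.*

(a) If $U$ and $V$ are independent and continuous, $U+V$ has the law of $Z$, and $V$ is $h$-small, then $E|M(U+V)-M(U)|\le Ch^H$.

(b) For $0<r\le1$, $E\sup_{|t-\tau|\le r}|Z(t)-Z(\tau)|\le Cr^H$.

(c) The law of $\tau$ is absolutely continuous on $[0,1]$.

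*Proof.* (a) In the notation of Lemma 1, the difference lies between $V(\tau')$ and $V(\tau)$. The first has mean absolute value $O(h^H)$ by independence, and the second does by Lemmas 1 and 2.

(b) Write $Z=\sum_{j\ge0}V_j$, where the independent component $V_j$ carries the frequencies $2^j\le1+|\omega|<2^{j+1}$. Its $k$th derivative has variance $O(2^{2j(k-H)})$, so $|V_j|+2^{-j}|V_j'|$ is $2^{-j}$-small. By Lemmas 1 and 2, the expectation in (b) is at most

$$C\sum_j\min(1,2^jr)\,2^{-jH}\ell(2^jr)\le Cr^H .$$

(c) Absolute continuity in the interior is due to Samorodnitsky and Shen (2013), and it has a short proof here. The points $x$ at which $Z$ has a strict maximum over $[x-\eta,x+\eta]$ form a stationary point process of intensity at most $1/\eta$. Thus $P(\tau\in B)\le|B|/\eta$ for Borel sets $B\subset[\eta,1-\eta]$.

For the endpoints, let $X_t$ be $Z(t)-Z(0)$ standardized to have variance 1. For every $x$,

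$$|\operatorname{cov}(X_t,Z(x))|\le Ct^{-H}\int\min(1,|\omega|t)s(\omega)\,d\omega\to0\qquad(t\downarrow0).$$

Hence $X_t\to0$ weakly in $L^2$, and $E[X_t;\tau=0]\to0$. But $X_t$ is standard normal and is nonpositive on $\{\tau=0\}$, so this expectation is at most $-cP(\tau=0)^2$. It follows that $P(\tau=0)=0$. The other endpoint is treated in the same way.

### A.2 From Maxima to Coverage

Fix a smooth, compactly supported $\chi$ equal to 1 on $[0,1]$. Let $X$ be a continuous centered Gaussian process for which $\chi$ has Cameron–Martin norm at most $C$. Projection on $\chi$ gives $X=\xi+X^0$ on $[0,1]$, where $\xi$ is normal with variance at least $c$ and is independent of $X^0$.

Call a random variable *shift-free* if it depends only on the increments of $X$ on $[0,1]$ and on variables independent of $X$. We write $A_+$ and $A_-$ for the positive and negative parts of $A$.

*Lemma 4.* If $A$ is shift-free, then for every $u$,

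$$|P(\|X\|\le u+A)-P(\|X\|\le u)|\le CE|A|. \tag{A.3}$$

For $X=Z$, fix $0<u_1<u_2$ and let $\mathcal A=\{\|Z^0\|\le u_1\}$. Then $P(\mathcal A)>0$, and for $u_1\le u\le u_2$,

$$P(\|Z\|\le u+A)-F(u)\ge cE[\min(A_+,1);\mathcal A]-CEA_- . \tag{A.4}$$

*Proof.* Given $X^0$ and $A$, the event $\|X\|\le u+A$ says that

$$M(-X^0)-u-A\le\xi\le u+A-M(X^0).$$

The density of $\xi$ is bounded. This gives (A.3) and the negative term in (A.4).

On $\mathcal A$, the interval for $A=0$ contains 0 and has its right endpoint in $[0,2u_2]$. The density of $\xi$ is bounded below on $[0,2u_2+1]$, which gives the positive term. Finally, a centered Gaussian measure on $C[0,1]$ gives positive mass to every ball about 0.

Taking $A$ constant shows that $F$ is Lipschitz and increases at least linearly near $u_\alpha$.

### A.3 Proof of Theorem 2

Put $\theta=\sqrt m f$. The complete curves are equivalent to $\theta+Z$, where $Z=\sqrt m\,\bar\varepsilon$, together with residual curves that are independent of $Z$ and do not involve $f$. We allow the estimator to see $\theta+Z$ on the whole line.

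For small $h$, give $\theta$ the centered stationary Gaussian prior with spectral density

$$v(\omega)=\frac{s(\omega)}{h^2(1+|\omega|)^2(1+h|\omega|)^{2\beta}} .$$

Let $t=h^{-(\beta-H)}$ and $\kappa=\min\{1,2(\beta-1-H)\}>0$. For $k\le\beta$, the derivative $\theta^{(k)}$ has variance at most $Ct^2$ and spectral density at most $Ch^\kappa t^2$.

The balls decrease with $p$, so we may suppose that $p\ge2$. We have $E\|\theta^{(k)}\|_p\le Ct$. The standard deviation of $\int_0^1\theta^{(k)}g$ is at most $Ct\|g\|_1$ and also at most $Ch^{\kappa/2}t\|g\|_2$. By Riesz–Thorin interpolation it is at most $Ch^{\kappa/p}t\|g\|_{p/(p-1)}$.

Concentration now shows that the Sobolev norm of $\theta$ is at most $Ct$, except with probability $O(h^3)$. Taking $h$ to be a large multiple of $m^{-1/(2\beta-2H)}$, we obtain

$$P(\theta/\sqrt m\notin\mathcal F)\le Ch^3. \tag{A.5}$$

For $p=\infty$, note that $\theta^{(\beta+1)}$ has variance at most $Ct^2/h^2$. A union bound over intervals of length $h$ then bounds the Sobolev norm by $Ct\sqrt{\log(1/h)}$, except with probability $O(h^3)$. In this case (A.5) holds with $h$ a large multiple of $(m^{-1}\log m)^{1/(2\beta-2H)}$.

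The posterior error $U=\theta-E[\theta\mid\theta+Z]$ is independent of the data and has spectral density $sv/(s+v)$. By Anderson's inequality, every estimator $\tilde\theta$ satisfies

$$P(\|\tilde\theta-\theta\|\le u)\le P(\|U\|\le u)\qquad(u>0). \tag{A.6}$$

Let $V$ be an independent centered stationary Gaussian process with spectral density $s^2/(s+v)$. Then $U+V$ has the law of $Z$. This density is at most $Cs(\omega)\min\{1,h^2(1+|\omega|)^2\}$, so $V$ is $h$-small. By Lemma 3(a), the variable

$$A=|M(U+V)-M(U)|+|M(-U-V)-M(-U)|$$

has $EA\le Ch^H$. It is shift-free for $U$, and $\|U+V\|\le\|U\|+A$.

The spectral density of $U$ is at least $\frac12\min(s,v)$. Uniformly in $h$, this exceeds a constant times a fixed negative power of $1+|\omega|$. Thus Lemma 4 applies to $U$ with uniform constants, and

$$P(\|U\|\le u)\le P(\|U\|\le u-A)+Ch^H\le F(u)+Ch^H .$$

Together with (A.5) and (A.6), this proves the first inequality of the theorem.

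For the second, truncate the loss at $1/h$. By (A.5) and (A.6), the maximum risk multiplied by $\sqrt m$ is at least

$$E\min(\|U\|,1/h)-Ch^2\ge E\|U\|-Ch\ge E\|Z\|-Ch^H .$$

Here we used $E\|U\|^2\le E\|Z\|^2$.

### A.4 A Single Bandwidth

Let $\theta$ be any continuous function, and define

$$a_h=ES_h(Z),\qquad \mu_h=ES_h(\theta+Z).$$

Call $h$ *safe* if $\mu_h\le e^{2\gamma}a_h$.

*Lemma 5.* The following statements hold uniformly in $\theta$, in sufficiently small $\gamma$, and in $h\le\gamma/8$.

(a) $\mu_h\ge a_h\asymp h^H$.

(b) $P(|S_h(\theta+Z)-\mu_h|>xh^{H+1/2})\le2e^{-cx^2}$.

(c) For each $\delta>0$ there is a $C_\delta$ such that, if $h$ is safe, the cells on which $\sup|D_h\theta|>\delta h^H$ have total length at most $C_\delta\gamma$.

*Proof.* Let $V=Z-G_h*Z$ and $d=D_h\theta$. The definition of $G$ gives $|1-\hat G(\omega)|\le C\min(1,\omega^2)$. It also gives $|1-\hat G(\omega)|\ge\frac12$ for large $|\omega|$. Both bounds are uniform in small $\gamma$. Hence $V$ is $h$-small, its variance is of order $h^{2H}$, and its spectral density is at most

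$$C\min(h^{2H+1},|\omega|^{-2H-1}). \tag{A.7}$$

The cells have total length at least $\frac12$, so $a_h\asymp h^H$.

On a cell $J$, the triangle inequality and the symmetry of $V$ give

$$E\|V+d\|_J=\tfrac12E\big(\|V+d\|_J+\|V-d\|_J\big)\ge E\max(\|V\|_J,\|d\|_J).$$

This completes the proof of (a). It also shows that a cell with $\|d\|_J>\delta h^H$ contributes at least

$$\tfrac12\delta h^{1+H}P(\|V\|_J\le\delta h^H/2)$$

to $\mu_h-a_h$.

The last probability is bounded below for fixed $\delta$. Indeed, the rescaled processes $h^{-H}V(h\,\cdot)$ are tight in $C[0,1]$. Each therefore gives mass at least $\frac12$ to a fixed finite union of balls of radius $\delta/2$. By Anderson's inequality, the ball centered at 0 has at least as much mass as any of these. Since $\mu_h-a_h\le C\gamma h^H$ for safe $h$, (c) follows.

For (b), write $S_h(\theta+Z)$ as the supremum of $\int(d+V)\,d\nu$ over signed measures $\nu$ having one atom of mass $\pm h$ in each cell. For $\Omega\ge1/h$, comparison with the Fejér kernel gives

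$$\int_{|\omega|\le\Omega}|\hat\nu|^2\le C\Omega\iint_{|t-t'|\le1/\Omega}d|\nu|(t)\,d|\nu|(t')\le C\Omega h .$$

Using (A.7) and summing over $\Omega=2^k/h$, we find that $\operatorname{var}\int V\,d\nu\le Ch^{2H+1}$. Concentration proves (b).

Now define the error of the limited translation estimator and the amount by which it lowers both extremes of $Z$:

$$X_h=Z-\psi(D_h(\theta+Z);a_h),$$

$$\Delta_h=\min\{M(Z)-M(X_h),\ M(-Z)-M(-X_h)\}.$$

The variable $\Delta_h$ is shift-free, $|\Delta_h|\le a_h$, and $\|X_h\|\le\|Z\|-\Delta_h$.

*Lemma 6.* For each $\eta>0$ there are $c_\eta,\gamma_\eta>0$, not depending on $\theta$, such that

$$P(\Delta_h<c_\eta h^H)\le\eta$$

whenever $\gamma\le\gamma_\eta$, $h/\gamma\le\gamma_\eta$, and $h$ is safe.

*Proof.* By symmetry it suffices to treat $M(Z)-M(X_h)$ with failure probability $\eta/2$. By Lemmas 2 and 5(a), we can choose $B$ large and $\delta$ small so that each of the following events has probability at least $1-\eta/10$:

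(i) $N(2a_h)\le Bh$;

(ii) $N(6\delta h^H)\le h/(4\sup K)$.

With $B$ and $\delta$ fixed, let $J_\tau=[\tau-Bh,\tau+Bh]$. For small $\gamma_\eta$, each of the next three events also has probability at least $1-\eta/10$:

(iii) $J_\tau$ lies in the union of the cells;

(iv) $|D_h\theta|\le\delta h^H$ on $J_\tau\cap[0,1]$;

(v) $|(G_h-K_h)*Z|\le\delta h^H$ on $J_\tau$.

For (iii), use Lemma 3(c). Failure of (iv) places $\tau$ in a nonrandom set of length at most $(2B+1)C_\delta\gamma$, by Lemma 5(c), so Lemma 3(c) applies again. For (v), the identity $\int Q=0$ and Lemma 3(b) bound the expected supremum by $C\gamma^2(B+1/\gamma)^Hh^H$.

Suppose that all five events occur. By (ii), any translate of $K_h$ gives mass at most $\frac12$ to the subset of $[0,1]$ on which $Z\ge M(Z)-6\delta h^H$. Since $K$ is nonnegative, $K_h*Z\le M(Z)-3\delta h^H$ on the cells. Because $\psi(v;a)\ge\min(v,a)$, on $J_\tau$ we have

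$$X_h\le\max\{Z-a_h,\ G_h*Z-D_h\theta\}\le M(Z)-\min(a_h,\delta h^H).$$

Outside $J_\tau$, (i) gives $X_h\le Z+a_h\le M(Z)-a_h$. Since $a_h\asymp h^H$, the lemma follows.

### A.5 Proof of Theorem 3

Put $\theta=\sqrt m f^I$ and $Z=\sqrt m\,\bar\varepsilon$, so that $Y=\theta+Z^I$. All order terms below are uniform in $\gamma$ and in the functions $f$ allowed in (a).

*Reduction to nonrandom weights.* There is an event $\mathcal E$ of probability at least $1-C/m$ on which the following statements hold.

- The interpolation errors of $Z$ and of all the $Z_i$ are at most $m^{-H}\log m$. This follows from (2.2), Dudley's bound, and concentration.
- For every candidate $h$, both $S_h(Y)/\mu_h$ and $\hat a_h/a_h$ equal $1+O((\log m)^{-9/2})$. To see this, apply Lemma 5(b) with $x=C\sqrt{\log m}$ to $\theta+Z$ and to each $Z_i$. The interpolation errors are negligible because $S_h$ is a seminorm bounded by $C\|\cdot\|$ and $h^H\ge m^{-H/2}$.
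- We have $\hat q=u_\alpha+o(m^{-H/2})$. This follows from the first statement, the Dvoretzky–Kiefer–Wolfowitz inequality, and the linear increase of $F$.

Define $\bar\lambda_h$ and $\bar\pi_h$ by (3.1), with $\mu_h/a_h$ in place of $S_h(Y)/\hat a_h$. The logarithms of $(1+e^x)^{-1}$ and $1-(1+e^x)^{-1}$ are both 1-Lipschitz in $x$. There are $O(\log m)$ bandwidths, so on $\mathcal E$,

$$\pi_h/\bar\pi_h=1+O((\log m)^{-1/2})\quad\text{for every }h .$$

If $h$ is not safe, then $\bar\pi_h\le\exp\{-\gamma(\log m)^3\}\le\exp\{-(\log m)^2\}$.

In the rest of the proof, sums run over safe bandwidths only. Put

$$b=\sum\bar\pi_hh^H,\qquad \Delta=\sum\bar\pi_h\Delta_h .$$

The function $\psi$ is 1-Lipschitz in each argument. Therefore, on $\mathcal E$, the error $\sqrt m(\hat f-f)$ differs uniformly by $o(b+m^{-H/2})$ from the convex combination

$$\Big(1-\sum\bar\pi_h\Big)Z+\sum\bar\pi_hX_h .$$

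Since $a_{h_0}\asymp m^{-H/2}$, it follows that on $\mathcal E$,

$$\sqrt m\|\hat f-f\|\le\|Z\|-\Delta+o(b+a_{h_0}), \tag{A.8}$$

$$\sqrt m\,\hat w=u_\alpha-(1+o(1))\gamma\sum\bar\pi_ha_h+(1+o(1))a_{h_0}. \tag{A.9}$$

*The gain.* In Lemma 4 take $u_1=u_\alpha$ and $u_2=2u_\alpha$. Apply Lemma 6 first with $\eta=P(\mathcal A)/2$ and then with a smaller number $\eta'$. Since $h/\gamma\le(\log m)^{-9}$, both applications are valid for small $\gamma_0$ and large $m$. Using $|\Delta_h|\le Ch^H$ and summing over $h$, we obtain

$$E\Delta_-\le C\eta'b,\qquad E[\Delta;\mathcal A]\ge(\eta c_\eta-C\eta')b,\qquad E\Delta\ge(c_\eta/2-C\eta')b .$$

Apply (A.4) to $A=\Delta-c_*b$, noting that $|A|<1$ for large $m$. Its right side is at least

$$c(\eta c_\eta-C\eta'-c_*)b-C(C\eta'+c_*)b .$$

This is nonnegative if $\eta'$ and $c_*>0$ are small enough. We can thus fix these two constants, independently of $\gamma$ and $f$, so that

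$$E\Delta\ge c_*b,\qquad P(\|Z\|-\Delta\le u-c_*b)\ge F(u)\quad(u_\alpha\le u\le2u_\alpha). \tag{A.10}$$

*Part (a).* Take $u=u_\alpha+a_{h_0}/2$. Then $F(u)\ge1-\alpha+cm^{-H/2}$, and the excess over $1-\alpha$ is larger than $P(\mathcal E^c)$ for large $m$. By (A.8) and (A.10),

$$P\Big(\mathcal E,\ \sqrt m\|\hat f-f\|\le u_\alpha+\tfrac34a_{h_0}-\tfrac12c_*b\Big)\ge1-\alpha . \tag{A.11}$$

Since $\sum\bar\pi_ha_h\le Cb$, we may decrease $\gamma_0$ so that, by (A.9), the bound inside (A.11) is at most $\sqrt m\,\hat w$ on $\mathcal E$. This proves the coverage statement.

For large $m$ we always have $\sqrt m\|\hat f-f\|\le\|Z\|+\max_h\hat a_h+1$. This bound has a bounded second moment, because every $\hat a_h$ is at most $C$ times the average of the $\|Z_i\|$. The event $\mathcal E^c$ therefore contributes $O(m^{-1/2})$ to the normalized risk. From (A.8) and (A.10),

$$\sqrt m\,E\|\hat f-f\|\le E\|Z\|-\tfrac12c_*b+Cm^{-H/2}. \tag{A.12}$$

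This completes (a).

*Part (b).* Every $f\in\mathcal F$ has $\|f'\|\le L$, so $\|f-f^I\|\le C/m$. The kernel $G$ reproduces polynomials of degree less than $\beta$. Taylor's formula gives

$$|D_hf(t)|\le C(h/\gamma)^{\beta-1}\int_{|x-t|\le h/\gamma}|f^{(\beta)}(x)|\,dx$$

on the cells. Summing over the cells,

$$S_h(\theta)\le C\sqrt m\,(h/\gamma)^\beta+Cm^{-1/2}.$$

For large $m$, there is a candidate bandwidth $h_*$ within a factor of 2 of $c'\gamma^3m^{-1/(2\beta-2H)}$, where $c'$ is a small constant. At this bandwidth,

$$S_{h_*}(\theta)/a_{h_*}\le C(c')^{\beta-H}\gamma^{2\beta-3H}+Cm^{-(1-H)/2}\le\gamma/2,$$

because $2\beta-3H>1$. Thus $\mu_{h_*}\le e^{\gamma/2}a_{h_*}$ and $\bar\lambda_{h_*}\ge\frac12$.

The bandwidths $h\ge h_*$ consequently have total weight at least $\frac12$, of which a negligible part belongs to unsafe bandwidths. Hence

$$b\ge h_*^H/3\ge c\gamma^3e_m .$$

Since $m^{-H/2}=o(\gamma^4e_m)$, part (b) follows from (A.9) and (A.12).

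### A.6 Proof of Theorem 1

Take $\beta_0=\beta$ and $\gamma=\gamma_0$. Then $b\ge ce_m$ uniformly on $\mathcal F$. Inequalities (A.11) and (A.12) give

$$\sqrt m\,w_m\le u_\alpha-ce_m,\qquad \sqrt m\,R_m\le E\|Z\|-ce_m .$$

The opposite bounds follow from Theorem 2 and the linear increase of $F$ near $u_\alpha$.

### A.7 Proof of Theorem 4

Lemmas 2–4 hold with maxima taken over $T$, and in this proof $M$ refers to $T$.

Let $g=\frac12f''\int v^2K(v)\,dv$, extended to a compactly supported $C^2$ function on the line. It belongs to the Cameron–Martin space. Let $\zeta$ be the associated Gaussian variable, and put $t=\sqrt m\,h^2$.

By Taylor's formula and the interpolation bound in Section A.5, with probability at least $1-C/m$,

$$\sqrt m(\tilde f_h-f)=K_h*(Z+tg)+o(h^H)$$

uniformly on $T$ and over the stated range of $h$. It is therefore enough to study $P(\|K_h*(Z+tg)\|_T\le u')$ for nonrandom $u'=u+o(h^H)$.

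Let $\mathcal B=\{\|K_h*Z\|_T\le u'\}$. By the Cameron–Martin formula and symmetry, that probability equals

$$E\big[\cosh(t\zeta)e^{-t^2E\zeta^2/2};\mathcal B\big]=P(\mathcal B)-\tfrac12t^2E[E\zeta^2-\zeta^2;\mathcal B]+O(t^4). \tag{A.13}$$

As $h\to0$, the expectation on the right tends to $-\operatorname{cov}(\zeta^2,q(\zeta))$, where $q(z)=P(\|Z\|_T\le u\mid\zeta=z)$. By Anderson's inequality, $q$ is even and nonincreasing in $|z|$. It is positive at 0 and tends to 0 at infinity, since $g$ does not vanish identically on $T$. The limit is therefore strictly positive.

It remains to show that $P(\mathcal B)-P(\|Z\|_T\le u)\asymp h^H$. The difference $\|Z\|_T-\|K_h*Z\|_T$ is at most the sum of the oscillations of $Z$ within distance $h$ of its maximizer and of its minimizer. Lemma 3(b) and (A.3) give the upper bound.

For the lower bound, put

$$\Delta'=\min_{\pm}\{M(\pm Z)-M(\pm K_h*Z)\}.$$

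At points of $T$ more than $h$ from its endpoints, $\pm K_h*Z$ never exceeds $M(\pm Z)$. As in Lemma 6, it falls short there by at least $c_\eta h^H$ with probability at least $1-\eta$.

Within $h$ of an endpoint $x_0$, $K_h*Z$ differs from $Z(x_0)$ by at most a variable whose $L^2$ norm is $O(h^H)$. Moreover, $\pm Z(x_0)<M(\pm Z)$ almost surely, by Lemma 3(c). Thus, as $h\to0$,

$$P(\Delta'\ge c_\eta h^H)\ge1-\eta-o(1),\qquad E\Delta'_-=o(h^H).$$

Inequality (A.4), with $A=\Delta'+u'-u$ and $\eta=P(\mathcal A)/2$, gives the lower bound.

Choosing $c_0$ small absorbs the term $O(t^4)$ in (A.13) and proves the two inequalities of the theorem. The first shows that the maximum of $\Gamma_m$ is at least $cm^{-H/(4-H)}$. The second then forces a maximizing bandwidth to be of order $m^{-1/(4-H)}$.
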